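# Optimal Rates in $\tilde O(kn^2)$ Time per Iteration for Stochastic and Online Optimization over Spectral Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient methods attain the optimal rates of stochastic and online convex optimization, but over a domain of $n\times n$ matrices they compute a full eigendecomposition in every iteration. Known ways of avoiding this cost need extra structure, such as smoothness or an eigengap, or give up the optimal rate. We show that low rank of the solution is enough. For every convex domain defined by a constraint on the eigenvalues, we give an algorithm with feasible iterates whose regret against matrices of rank $k$ is $O(\log T)$ for strongly convex losses and $O(\sqrt T)$ for convex losses. The losses may be nonsmooth and chosen adaptively, and the bounds depend on neither $n$ nor $k$. An iteration costs $\tilde O(kn^2)$ amortized operations and one projection of a *vector*. For stochastic optimization of strongly convex functions with a rank-$k$ minimizer, the algorithm attains the optimal $O(1/T)$ rate with high probability.

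## 1 Introduction

We study the problem
$$\min_{X\in\mathcal D}F(X),$$
where $\mathcal D$ is a convex set of symmetric $n\times n$ matrices and $F$ is accessed through stochastic subgradients. We also study its online version. There, a learner plays $X_t\in\mathcal D$, observes a subgradient of a convex loss $f_t$, and is judged by its *regret* $\sum_{t=1}^T[f_t(X_t)-f_t(U)]$ against a fixed $U\in\mathcal D$. Metric learning, matrix completion and convex relaxations of PCA all take this form, and in each of them one seeks a solution of low rank.

Projected gradient descent has regret $O(\sqrt T)$ for convex losses (Zinkevich, 2003) and $O(\log T)$ for strongly convex losses (Hazan et al., 2007). In the stochastic strongly convex case its excess risk is $O(1/T)$ (Hazan and Kale, 2011). None of these rates can be improved in general. However, a gradient step costs $O(n^2)$ operations, while the projection that follows it costs $O(n^3)$.

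Zhang, Yang, Jin and He (2013), motivated by the positive semidefinite (PSD) cone, showed that $O(\log T)$ projections suffice for the $O(1/T)$ rate when $F$ is smooth. Their method relies on large mini-batches, which lose the optimal rate if the objective is nonsmooth or the data are adversarial. Each remaining projection also still takes cubic time. This leaves two questions.

1. If the solution has low rank, can the $O(1/T)$ rate be attained at nearly the cost of the gradient steps alone, without smoothness?
2. Can the optimal regret be attained at that cost against an adaptive adversary?

We answer both positively, for every domain defined by a convex constraint on the eigenvalues. The gradients may have full rank, and we need no eigengap or warm start.

The main observation concerns a suitably smoothed rank-$k$ truncation of the accumulated gradients. This matrix need not be close to a low-rank matrix. Nevertheless, its *change* over $\tau$ iterations is within the length of a *single* step of a matrix of rank $\tilde O(k\tau)$. We can therefore follow it accurately with $\tilde O(k)$ rank-one updates per iteration. We then show that feasibility can be enforced along such a sequence in $\tilde O(n^2)$ time per update.

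## 2 Related Work

### 2.1 Algorithms with few projections

Mahdavi et al. (2012) and Yang et al. (2017) replace most projections by a penalty on a constraint function. Their iterates may be infeasible, and their bounds depend on the regularity of the constraint. For nonsmooth stochastic problems, Thekumparampil et al. (2020) attain the $O(1/\sqrt T)$ rate with $O(\sqrt T)$ projections, querying the objective outside the domain. These methods still use full projections and do not bound the regret of feasible decisions.

### 2.2 Projection-free algorithms

With one linear optimization per round, online Frank–Wolfe has regret $O(T^{3/4})$ (Hazan and Kale, 2012). For strongly convex losses the bound is $O(T^{2/3})$ (Wan and Zhang, 2021; Kretzu and Garber, 2021). The exponent $3/4$ is optimal in high dimension when the domain is known only through that oracle (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). Membership and separation oracles give a better dependence on $T$ (Mhammedi, 2022; Garber and Kretzu, 2022). Those bounds involve the ratio of the outer and inner radii of the domain, which is polynomial in $n$ for the PSD and trace-norm domains.

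### 2.3 Algorithms with low-rank computations

Allen-Zhu et al. (2017) use rank-$k$ decompositions for smooth and strongly convex objectives. Garber (2020) and Garber and Kaplan (2022) treat stochastic and nonsmooth problems, respectively, under an eigengap condition and a warm start. Garber (2026) proves lower bounds for methods restricted to such truncated projection oracles. Allen-Zhu and Li (2017) and Carmon et al. (2019) sketch matrix multiplicative weights for linear losses that do not depend on the current random action. The latter leave the extension to convex losses open.

We borrow several ideas. Our potential smooths the variational formula for the dual of the $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016). Adding a normal direction to the gradient is the reduction of Cutkosky and Orabona (2018). Lazy low-rank updates on several scales come from interior point methods (Cohen et al., 2019; Jiang et al., 2020). Low-rank updates of rational matrix functions go back to Bernstein and Van Loan (2000). The weighted average in Theorem 2 is that of Lacoste-Julien et al. (2012), analyzed in high probability by Harvey et al. (2019).

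## 3 Stochastic and Online Optimization over Spectral Domains

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The notation $\tilde O$ hides a fixed power of $\log(nT/\delta)$, where $\delta$ is the failure probability.

**Definition 1.** A *spectral domain* is a set $\mathcal D=\{X=X^\top:\operatorname{eig}(X)\in C\}$, where $C\subset\mathbb R^n$ is compact, convex and invariant under permutations of the coordinates. We denote by $C_k$ the convex hull of the points of $C$ with at most $k$ nonzero entries, and by $\mathcal D_k\subseteq\mathcal D$ the corresponding spectral domain.

Spectral domains are convex, and $\mathcal D_k$ is the convex hull of the matrices in $\mathcal D$ of rank at most $k$. We assume $C_k\ne\emptyset$. We also assume $2k<n$, since otherwise a full eigendecomposition already costs $O(kn^2)$.

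The algorithm accesses the domain only by projecting a vector onto $C_k$. This takes $\tilde O(n)$ operations in the standard examples.

- For the spectrahedron $\{X\succeq0,\operatorname{tr}X=1\}$ and the trace-norm ball, $C_k=C$ is a simplex or an $\ell_1$ ball for every $k\ge1$.
- For the Fantope $\{0\preceq X\preceq I,\operatorname{tr}X=k\}$, $C_k=C$ is a capped simplex.
- For the PSD cone, intersected with a Frobenius ball that contains the solution, $C_k$ is the nonnegative part of a $k$-support ball. One projects onto it by a scalar search over the proximal map of McDonald et al. (2016).

**Definition 2.** A function $f$ is *$\lambda$-strongly convex* if $f(U)\ge f(X)+\langle H,U-X\rangle+\frac\lambda2\|U-X\|^2$ for all $X,U\in\mathcal D$ and $H\in\partial f(X)$.

We make the following assumptions.

- At any point of $\mathcal D$, the oracle returns a symmetric matrix of norm at most $G$. In the online setting, the answer $G_t$ is a subgradient of $f_t$ at $X_t$, and $f_t$ may depend on $X_1,\dots,X_t$. In the stochastic setting, the conditional expectation of $G_t$ is a subgradient of $F$ at $X_t$.
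- Every point of $\mathcal D_k$ has norm at most $R$.

In the strongly convex case we take $R=2G/\lambda$. This is valid because $\mathcal D$ then has diameter at most $2G/\lambda$, and a matrix $U$ of rank at most $k$ has an orthogonal conjugate at distance $\sqrt2\|U\|$.

We count arithmetic operations on real numbers. A root of a monotone scalar equation is treated as exact and charged $\tilde O(1)$ evaluations. A convention of this kind is needed even to speak of an exact projection onto the PSD cone. We use five known facts.

- **(F1)** Given an eigendecomposition of $Z$, one of $Z\pm vv^\top$ can be computed in $\tilde O(n^2)$ operations. One solves the secular equation (Bunch et al., 1978) and multiplies the eigenvectors by a scaled Cauchy matrix, at cost $O(n\log^2n)$ per row (Gerasoulis, 1988). Gu and Eisenstat (1994) give a stable version.
- **(F2)** For symmetric $E$, the power method with $O(\log(n/\delta))$ products finds, with probability $1-\delta$, a unit vector $v$ with $\|Ev\|\ge\|E\|_{\rm op}/2$ (Kuczyński and Woźniakowski, 1992).
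- **(F3)** For $M\succeq0$, the average of $v^\top Mv$ over $O(\log(2/\delta))$ random sign vectors is within a factor $1\pm\frac1{40}$ of $\operatorname{tr}M$ with probability $1-\delta$ (Roosta-Khorasani and Ascher, 2015).
- **(F4)** Let $S$ be a random sign matrix with $O(m\gamma^{-1}\log(2/\delta))$ columns, where $0<\gamma\le1$, and let $\Pi$ project onto the range of $MS$. With probability $1-\delta$, $\|M-\Pi M\|$ is at most $1+\gamma$ times the distance from $M$ to the matrices of rank at most $m$ (Clarkson and Woodruff, 2009).
- **(F5)** For $m\ge5$, an explicit rational function of degree at most $m+1$, with no real poles, approximates $|x|$ on $[-1,1]$ within $3e^{-\sqrt m}$ (Newman, 1964).

Scalar functions act on symmetric matrices through their eigenvalues. If $(a_j,u_j)$ and $(a'_i,u'_i)$ are eigenpairs of $A$ and $A'$, then
$$u_i'^\top\big(\varphi(A')-\varphi(A)\big)u_j=\frac{\varphi(a'_i)-\varphi(a_j)}{a'_i-a_j}\;u_i'^\top(A'-A)u_j ,\tag{1}$$
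where the quotient is read as a derivative when $a_i'=a_j$.

### 3.2 The Algorithm

After rescaling the variable and the losses, we may assume $G=R=1$. In the strongly convex case this makes $\lambda=2$. We set
$$\sigma=1,\ \ \eta_t=\frac2{t+1}\quad\text{(strongly convex case)},\qquad \sigma=0,\ \ \eta_t=\frac1{\sqrt T}\quad\text{(convex case)}.$$

Let $p=\max\{4,\lceil\log_2n\rceil\}$. For a threshold $\theta>0$, write $w=w_\theta(a)=a^2/(a^2+\theta^2)$ and define
$$\psi_\theta(a)=\tfrac12a^2w^p,\qquad g_\theta(a)=\psi_\theta'(a)=a\,w^p\big(1+p(1-w)\big),\qquad\rho_\theta(A)=\operatorname{tr}\,w_\theta(A)^{p+1}.$$
The map $g_\theta$ nearly preserves large eigenvalues and suppresses small ones. The *soft rank* $\rho_\theta(A)$ counts the eigenvalues that survive.

The algorithm keeps the soft rank at $O(k)$ by moving $\theta$ along a grid. Put
$$\varepsilon=\eta_T,\qquad\Lambda=10\sum_{t=1}^T\eta_t,\qquad\theta_j=\varepsilon\sqrt{\frac T{pk}}\;\exp\Big(\frac j{40(p+1)}\Big),$$
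and let $J$ be the least index with $\theta_J\ge\Lambda$. In both cases,
$$\Lambda/\varepsilon=\tilde O(T),\qquad\Lambda^2/\theta_0^2=\tilde O(kT),\qquad J=\tilde O(1).\tag{2}$$

**Algorithm 1.** Set $A_1=0$ and $j=0$. For $t=1,\dots,T$:

1. For $i=0,\dots,J$, compute $\hat\rho_i$ with $|\hat\rho_i-\rho_{\theta_i}(A_t)|\le\frac1{20}\max\{\rho_{\theta_i}(A_t),k\}$.
2. While $\hat\rho_j>12k$, increase $j$ by one. Then, while $j>0$ and $\hat\rho_j<8k$, decrease $j$ by one. Set $j_t=j$.
3. Compute a symmetric $Z_t$ with $\|Z_t-V_t\|\le\varepsilon$, where $V_t=g_{\theta_j}(A_t)$.
4. Compute $X_t\in\mathcal D_k$ and a symmetric $N_t$ such that
$$\|N_t\|\le3,\qquad\langle N_t,Z_t-U\rangle\ge\|Z_t-X_t\|-\varepsilon\quad\text{for all }U\in\mathcal D_k.\tag{3}$$
5. Play $X_t$, receive $G_t$, and set $A_{t+1}=A_t+\eta_t\big(\sigma(X_t-A_t)-G_t-N_t\big)$.

The matrix $V_t$ is never formed. Step 3 obtains $Z_t$ from an earlier $Z_s$ by a low-rank update. Step 4 replaces the projection: it returns a feasible point together with a direction certifying that no point of $\mathcal D_k$ is much closer to $Z_t$. Lemmas 5–7 implement Steps 1, 3 and 4.

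### 3.3 The main results

**Theorem 1.** *For every spectral domain, Algorithm 1 can be implemented with $\tilde O(kn^2T)$ operations and $O(T)$ projections of a vector onto $C_k$. Each $X_t$ is an explicit matrix in $\mathcal D$. With probability at least $1-\delta$, the following hold.*

*(a) If the losses are $\lambda$-strongly convex, then for all $U\in\mathcal D$ of rank at most $k$,*
$$\sum_{t=1}^T\big[f_t(X_t)-f_t(U)\big]\le\frac{1200\,G^2}\lambda\ln(T+1).$$

*(b) If the losses are convex, then for all $U\in\mathcal D_k$,*
$$\sum_{t=1}^T\big[f_t(X_t)-f_t(U)\big]\le306\,GR\sqrt T.$$

Part (b) places no restriction on the comparator when $C_k=C$. The next theorem gives the stochastic rate.

**Theorem 2.** *Let $F$ be $\lambda$-strongly convex, and suppose its minimizer $X_*$ over $\mathcal D$ has rank at most $k$. Let $\bar X=\frac2{T(T+1)}\sum_ttX_t\in\mathcal D$. At the cost stated in Theorem 1, with probability at least $1-2\delta$,*
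$$F(\bar X)-F(X_*)\le\frac{8G^2\,(600+\ln(1/\delta))}{\lambda T}.$$

**Remark.** Reading a dense gradient takes order $n^2$ operations, so for fixed $k$ the cost per iteration is optimal up to logarithms. The cost is amortized, and the hidden power of the logarithm is large. Both theorems extend to rectangular matrices and balls of unitarily invariant norms (Appendix D).

Removing the dependence on $k$ altogether would give a nearly quadratic algorithm for approximate matrix multiplication. We know of no such algorithm.

**Proposition 3.** *Suppose an algorithm attains excess risk $O(G^2/(\lambda T))$ in $\tilde O(n^2T)$ operations for all strongly convex objectives on $\{X\succeq0,\|X\|\le1\}$. Then two orthogonal $m\times m$ matrices can be multiplied to relative Frobenius error $\alpha$ in $\tilde O(m^2/\alpha)$ operations.*

## 4 Analysis

The proofs of Lemmas 5 and 7 and of Proposition 3 are in the appendices.

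### 4.1 Proof of Theorem 1

We first bound the regret, assuming that Steps 1, 3 and 4 meet their specifications. We then show how to carry out these steps.

Since $\|X_t\|\le1$ and $\|G_t+N_t\|\le4$, induction gives $\|A_t\|\le5$ when $\sigma=1$. Hence, in both cases,
$$\|A_{t+1}-A_t\|\le10\eta_t,\qquad\sum_t\|A_{t+1}-A_t\|\le\Lambda,\qquad\|A_t\|\le\Lambda.\tag{4}$$

Write $g_\theta(a)=a\,s(w)$, where $s(w)=w^p(1+p(1-w))$. Then $s'(w)=p(p+1)w^{p-1}(1-w)$, so $s$ increases from $0$ to $1$ on $[0,1]$. Using $a\,w_\theta'(a)=2w(1-w)$, we get
$$g_\theta'(a)=s(w)+2p(p+1)w^p(1-w)^2.$$
Because $\binom{p+2}2w^p(1-w)^2\le1$ and $p\ge4$,
$$0\le g_\theta'(a)\le\min\{5,\;3p^2w^p\}.\tag{5}$$

Our potential is
$$\Psi_\theta(A)=\operatorname{tr}\psi_\theta(A)+5pk\theta^2 .$$

**Lemma 1.** *Let $V=g_\theta(A)$, and let $U$ be symmetric of rank at most $k$. Then*

1. $\Psi_\theta(A+E)\le\Psi_\theta(A)+\langle V,E\rangle+\frac52\|E\|^2$ *for all symmetric $E$;*
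2. $\Psi_\theta(A)\ge\langle A,U\rangle-\frac12\|U\|^2$;
3. $\partial\Psi_\theta(A)/\partial(\theta^2)=\frac p2\big(10k-\rho_\theta(A)\big)$;
4. $\Psi_\theta(A)-\langle A,V\rangle+\frac12\|V\|^2\le\frac14\|V-U\|^2+\frac34p\theta^2\big(7k-\rho_\theta(A)\big)$.

*Proof.* The gradient of $\Psi_\theta$ is $g_\theta(\cdot)$, which is $5$-Lipschitz in the Frobenius norm by (1) and (5). This gives part 1.

Order the eigenvalues of $A$ so that $|a_1|\ge\dots\ge|a_n|$, and note that $a^2(1-w)=\theta^2w$. By the Eckart–Young theorem,
$$\langle A,U\rangle-\tfrac12\|U\|^2=\tfrac12\|A\|^2-\tfrac12\|A-U\|^2\le\tfrac12\sum_{i\le k}a_i^2 .$$
Also $a^2(1-w^p)\le pa^2(1-w)\le p\theta^2$. This gives part 2. Part 3 follows from $\partial w/\partial(\theta^2)=-w/(a^2+\theta^2)$.

For part 4, write $g_i=g_\theta(a_i)$, $w_i=w_\theta(a_i)$ and $\rho=\rho_\theta(A)$. We have $a_ig_i=2\psi_\theta(a_i)+p\theta^2w_i^{p+1}$. Therefore the left side of part 4 equals
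$$\tfrac12p\theta^2(10k-\rho)-\tfrac12\sum_ig_i(a_i-g_i).$$
Each term $g_i(a_i-g_i)$ is nonnegative, and $\|V-U\|^2\ge\sum_{i>k}g_i^2$ by Eckart–Young. Thus
$$\tfrac12\sum_ig_i(a_i-g_i)+\tfrac14\|V-U\|^2\ge\tfrac14\sum_{i>k}a_ig_i\ge\tfrac14p\theta^2(\rho-k).$$
Combining the last two displays proves part 4. ∎

The next lemma shows that changing the threshold never increases the potential, although it may move $V_t$ a long way.

**Lemma 2.** *Step 2 stays in $\{0,\dots,J\}$ and does not increase $\Psi_{\theta_j}(A_t)$. It ends with $\rho_{\theta_j}(A_t)\le13k$, and with either $j=0$ or $\rho_{\theta_j}(A_t)\ge7k$.*

*Proof.* Write $\rho_j=\rho_{\theta_j}(A_t)$. Since $\rho_J\le\|A_t\|^2/\theta_J^2\le1$, the index never passes $J$. The soft rank is nonincreasing in $\theta$. It changes by a factor of at most $e^{1/20}<1.06$ between neighboring grid points, because $\partial\ln w/\partial\ln\theta\in[-2,0]$.

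An increase from $j$ happens only if $\rho_j>11.4k$, and then $\rho_\theta>10k$ on $[\theta_j,\theta_{j+1}]$. A decrease happens only if $\rho_j<8.5k$, and then $\rho_\theta<10k$ on $[\theta_{j-1},\theta_j]$. By Lemma 1(3), both moves lower the potential.

The first loop ends with $\rho_j\le12k/0.95<13k$, and any decrease leaves $\rho_j<10k$. If the second loop ends with $j>0$, then $\rho_j\ge8k/1.05>7k$. ∎

We can now prove a recursion of the same form as that of projected gradient descent.

**Lemma 3.** *Let $U\in\mathcal D$ have rank at most $k$. With $j_{T+1}=j_T$, define*
$$\Delta_t=\Psi_{\theta_{j_t}}(A_t)-\langle A_t,U\rangle+\tfrac12\|U\|^2,\qquad r_t=\langle G_t,X_t-U\rangle-\sigma\|X_t-U\|^2.$$
*Then $\Delta_t\ge0$, and*
$$\Delta_{t+1}\le(1-\sigma\eta_t)\Delta_t-\eta_tr_t+300\eta_t^2 .$$

*Proof.* Nonnegativity is Lemma 1(2). We drop the subscript $t$. By Lemma 2, Lemma 1(1) and (4),
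$$\Delta_{t+1}\le\Delta+\sigma\eta\langle V-U,X-A\rangle-\eta\langle V-U,G_t+N\rangle+250\eta^2.\tag{6}$$
From (3) and $\|Z-V\|\le\varepsilon$,
$$\langle N,V-U\rangle\ge\|V-X\|-5\varepsilon.\tag{7}$$
Since $\|G_t\|\le1$ and $\varepsilon\le\eta$, it follows that
$$\langle V-U,G_t+N\rangle\ge\langle G_t,X-U\rangle-5\eta .$$
This proves the lemma when $\sigma=0$.

When $\sigma=1$, we also have $pk\theta_0^2=T\eta_T^2\le2\eta$. Expanding the squares, and then using Lemma 1(4) and Lemma 2,
$$\begin{aligned}
\Delta+\langle V-U,X-A\rangle&=\Big[\Psi_{\theta_j}(A)-\langle A,V\rangle+\tfrac12\|V\|^2\Big]+\tfrac12\|X-U\|^2-\tfrac12\|V-X\|^2\\
&\le\tfrac14\|V-U\|^2+6pk\theta_0^2+\tfrac12\|X-U\|^2-\tfrac12\|V-X\|^2\\
&\le\|X-U\|^2+12\eta .
\end{aligned}$$
Substituting both bounds into (6) completes the proof. ∎

We turn to the running time. The following lemma is the central estimate. Its error decays like $1/m$, so at a fixed accuracy the rank needed grows only linearly with the distance travelled.

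**Lemma 4.** *Suppose $\rho_\theta(A)\le13k$ and $\rho_\theta(A')\le13k$. For every integer $m\ge1$, there is a matrix $L$ of rank at most $2m$ with*
$$\|g_\theta(A')-g_\theta(A)-L\|\le\frac{78p^2k}m\,\|A'-A\|.$$

*Proof.* We may assume $m<n$. Order both spectra by decreasing absolute value, and put $x=13k/m\ge1/n$. Any eigenvalue of either matrix with index greater than $m$ satisfies $w^{p+1}\le x$. Hence it satisfies
$$w^p\le x\cdot n^{1/(p+1)}\le2x.$$
Since $w_\theta$ increases with $|a|$, the same bound holds at every point between $a'_i$ and $a_j$ when $i,j>m$. By (5) and the mean value theorem, the quotient in (1) for $\varphi=g_\theta$ then lies in $[0,6p^2x]$.

Express $g_\theta(A')-g_\theta(A)$ in the two eigenbases, and let $L$ consist of its first $m$ rows and first $m$ columns. By (1), the remaining entries have norm at most $6p^2x\|A'-A\|$. ∎

To find $L$, we must multiply vectors by $V_t$ quickly, even though $\|A_t\|_{\rm op}/\theta_0$ can be polynomial in $T$. Lemmas 5 and 6 assume that the calls to (F2)–(F4) succeed.

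**Lemma 5.** *Fix $\zeta\ge1/\mathrm{poly}(n,T)$. At total cost $\tilde O(kn^2T)$, one can maintain a data structure with the following property. In round $t$, for every $j$, there are symmetric matrices within distance $\zeta$ of $g_{\theta_j}(A_t)$ and of $w_{\theta_j}(A_t)^{p+1}$ that it can apply to any vector in $\tilde O(n^2)$ operations.*

Together with (F3), and with $\zeta\le1/(40n)$, this implements Step 1 in $\tilde O(n^2)$ operations per round. The next lemma implements Step 3.

**Lemma 6.** *Put $Z_0=0$. One can compute $Z_1,\dots,Z_T$ online, with $\|Z_t-V_t\|\le\varepsilon$, so that each $Z_t$ is obtained from an earlier $Z_{\pi(t)}$ by adding terms of the form $\pm vv^\top$. There are $\tilde O(kT)$ terms in total, and they are found in $\tilde O(kn^2T)$ operations.*

*Proof.* Put $A_0=V_0=0$ and $q=\lceil\log_2T\rceil+1$. Call two rounds *alike* if they have the same index $j_t$. If no earlier round is like $t$, set $\pi(t)=0$. Otherwise, let $I_t$ be the smallest dyadic interval that contains $t$ and an earlier round like $t$. Let $\pi(t)$ be the first round in $I_t$ that is like $t$.

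This rule has two properties. First, $I_{\pi(t)}$, when defined, strictly contains $I_t$. So at most $q$ applications of $\pi$ lead from $t$ to $0$. Second, $t$ is the first round with its index in the right half of $I_t$. So the pair $(I_t,j_t)$ determines $t$. Dyadic intervals of equal length are disjoint, and each index has at most one round with $\pi(t)=0$. By (4),
$$\sum_t\|A_t-A_{\pi(t)}\|\le(J+1)\,q\,\Lambda.\tag{8}$$

Let $\tilde V_t$ be the approximation of $V_t$ from Lemma 5, with $\zeta\le\varepsilon/(9q)$. Put
$$M_t=\tilde V_t-Z_{\pi(t)},\qquad m_t=1+\big\lfloor702\,p^2kq\,\|A_t-A_{\pi(t)}\|/\varepsilon\big\rfloor,\qquad e_t=\|Z_t-V_t\|.$$
By Lemmas 2 and 4, $V_t-V_{\pi(t)}$ is within $\varepsilon/(9q)$ of a matrix of rank at most $2m_t$. Hence $M_t$ is within $e_{\pi(t)}+2\varepsilon/(9q)$ of that matrix.

Apply (F4) to $M_t$ with rank $2m_t$ and $\gamma=1/q$, taking $\Pi=I$ if the sketch would have more than $n$ columns. Set
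$$Z_t=Z_{\pi(t)}+\tfrac12(\Pi M_t+M_t\Pi).$$
Symmetrization does not increase the distance to $M_t$, so
$$e_t\le\Big(1+\frac1q\Big)\Big(e_{\pi(t)}+\frac\varepsilon{3q}\Big).$$
Iterating at most $q$ times from $e_0=0$ gives $e_t\le(1+1/q)^q\varepsilon/3\le\varepsilon$.

The update is a sum of $\tilde O(m_t)$ matrices $uv^\top+vu^\top$, each a difference of two PSD matrices of rank at most one. Finding them takes $\tilde O(m_t)$ products with $M_t$ and one orthogonalization, which is $\tilde O(m_tn^2)$ operations. Finally, $\sum_tm_t=\tilde O(kT)$ by (8) and (2). ∎

By (F1), we can maintain an eigendecomposition of each $Z_t$. This does not yet implement Step 4, since assembling a matrix from its eigendecomposition takes a full matrix product. The last lemma avoids that product.

**Lemma 7.** *There is a fixed family $\mathcal R$ of $\tilde O(1)$ rational functions with the following properties. Define the* record *of $Z$ to be its eigendecomposition together with the explicit matrices $\varphi(Z)$, $\varphi\in\mathcal R$.*

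1. *The record of $Z\pm vv^\top$ can be computed from that of $Z$ in $\tilde O(n^2)$ operations.*
2. *If $\|Z\|\le\Lambda+1$, then explicit matrices $X\in\mathcal D_k$ and $N$ satisfying (3) can be computed from the record of $Z$. This takes $\tilde O(kn^2)$ operations and one projection onto $C_k$.*

*Proof of Theorem 1.* The algorithm makes polynomially many calls to (F2)–(F4). Each call uses fresh randomness on an input determined by the past. By a union bound, we can make all calls succeed with probability $1-\delta$, even against an adaptive adversary.

On this event, induction over the rounds shows that every step meets its specification. In particular, $\|Z_t\|\le\|A_t\|+\varepsilon\le\Lambda+1$, so Lemma 7(2) applies. We obtain the record of $Z_t$ by copying that of $Z_{\pi(t)}$ and applying Lemma 7(1) to each added term. By Lemmas 5–7, the total cost is $\tilde O(kn^2T)$.

If the time budget is exceeded, or $j$ would pass $J$, or $\|Z_t\|>\Lambda+1$, we play a fixed point of $\mathcal D_k$ from then on. Thus feasibility and the time bound hold on every run.

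For $\sigma=1$, Lemma 3 reads
$$r_t\le\frac{t-1}2\Delta_t-\frac{t+1}2\Delta_{t+1}+\frac{600}{t+1}.$$
Summing with weights $1$, and then with weights $t$, gives
$$\sum_tr_t\le600\ln(T+1),\qquad\sum_tt\,r_t\le600\,T.\tag{9}$$
Strong convexity with $\lambda=2$ gives $f_t(X_t)-f_t(U)\le r_t$. Undoing the normalization multiplies the regret by $GR=2G^2/\lambda$, which proves (a).

For $\sigma=0$, we have $j_1=0$ and $\Delta_1\le5pk\theta_0^2+\frac12\le6$. Lemma 3 then gives $\sum_t\langle G_t,X_t-U\rangle\le306\sqrt T$. The left side is affine in $U$, so the bound extends to all of $\mathcal D_k$. Convexity of the losses now proves (b). ∎

### 4.2 Proof of Theorem 2

We keep the normalization $G=1$, $\lambda=2$, and take $U=X_*$. The proof of (9) used only $\|G_t\|\le1$, so (9) holds with probability $1-\delta$. Let $H_t$ be the conditional expectation of $G_t$ given the history up to the choice of $X_t$. Put
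$$S=\sum_tt\,[F(X_t)-F(X_*)],\qquad Y_t=t\,\langle H_t-G_t,X_t-X_*\rangle .$$
By strong convexity and (9), $S\le600T+\sum_tY_t$.

Conditionally on the history, $Y_t$ has mean zero and lies in an interval of length $2t\|X_t-X_*\|$. By Hoeffding's lemma,
$$\mathrm E\exp\Big(\frac1T\sum_tY_t-\frac1{2T^2}\sum_tt^2\|X_t-X_*\|^2\Big)\le1 .$$
Optimality of $X_*$ gives $\|X_t-X_*\|^2\le F(X_t)-F(X_*)$. Hence, by Markov's inequality, $\sum_tY_t\le T\ln(1/\delta)+S/2$ with probability $1-\delta$.

On both events, $S\le2T(600+\ln(1/\delta))$. Jensen's inequality gives $F(\bar X)-F(X_*)\le2S/T^2$. Multiplying by $2G^2/\lambda$ completes the proof. ∎

## 5 Conclusion

Over any spectral domain, the rates of projected gradient descent against solutions of rank $k$ can be attained with $\tilde O(kn^2)$ operations and one vector projection per iteration. This requires no smoothness and no eigengap, and it holds for adversarial data.

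The result is theoretical: we have not run experiments or analyzed rounding errors. It remains open to reduce the logarithmic factors to a practical level, to bound the cost of every single iteration, and to adapt to an unknown rank.

## Appendix A. Proof of Lemma 5

We maintain a preconditioner $B$, initially zero, together with its eigendecomposition and the explicit residual $E=A_t-B$. At the start of each round we repeat the following.

1. Apply (F2) to $E$ to obtain $v$.
2. If $\|Ev\|\le\theta_0/4$, stop. In this case $\|E\|_{\rm op}\le\theta_0/2$.
3. Otherwise, add $vu^\top+uv^\top$ to $B$, where $u=Ev-\frac12(v^\top Ev)v$.

A correction costs $\tilde O(n^2)$ by (F1). It replaces $E$ by $(I-vv^\top)E(I-vv^\top)$, and so lowers $\|E\|^2$ by
$$2\|Ev\|^2-(v^\top Ev)^2\ge\theta_0^2/16 .$$
In particular, $\|E\|$ never exceeds the length $\ell$ of the path that $A_t$ has travelled so far. A further step of length $\ell'$ therefore raises $\|E\|^2$ by at most $(\ell+\ell')^2-\ell^2$. By (4), these increases sum to at most $\Lambda^2$. So there are at most $16\Lambda^2/\theta_0^2=\tilde O(kT)$ corrections.

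For $\theta\ge\theta_0$, we have $w_\theta(A_t)=I-\theta\operatorname{Im}\,(A_t-\mathrm i\theta I)^{-1}$ and
$$(A_t-\mathrm i\theta I)^{-1}=\sum_{m\ge0}\big[-(B-\mathrm i\theta I)^{-1}E\big]^m(B-\mathrm i\theta I)^{-1}.$$
The matrix in brackets has operator norm at most $1/2$. Each factor can be applied to a vector in $O(n^2)$ operations. Keeping $m_0$ terms yields a real symmetric $\tilde W$ with $\|\tilde W-w_\theta(A_t)\|_{\rm op}\le2^{1-m_0}$.

We use the matrices $\tilde W^{p+1}$ and $\frac12\big(A_t\,s(\tilde W)+s(\tilde W)A_t\big)$. The polynomial $s$ has degree $p+1$ and two coefficients of size $O(p)$. Once $2^{1-m_0}\le1/p$, both matrices have Frobenius error $O(p^2(\sqrt n+\Lambda)2^{-m_0})$. So $m_0=O(\log(nT))$ suffices. ∎

## Appendix B. Proof of Lemma 7

Put $\xi=\varepsilon/(24\sqrt n)$. Take as *knots* the points $0$ and $\pm\xi(13/12)^m$, $m=0,1,\dots$, continuing until they enclose $[-\Lambda-1,\Lambda+1]$. There are $\tilde O(1)$ knots. We call the closed intervals between consecutive knots *cells*.

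The *hat* of a knot is the piecewise linear function equal to $1$ at that knot and to $0$ at all others. The hats sum to one. If $x$ lies in the closed support of a hat, that support has length at most
$$\max\{2\xi,\ |x|/4\}.\tag{10}$$

By (F5) and rescaling, for each knot $\tau$ there is a rational function $\varphi_\tau$ of degree $\tilde O(1)$, with no real poles, that approximates $|x-\tau|$ on all cells to any prescribed accuracy $1/\mathrm{poly}(n,T)$. The family $\mathcal R$ consists of $1$, $x$, $x^2$, and all functions $\varphi_\tau(x)$ and $(x-\tau)\varphi_\tau(x)$.

### B.1 Updating a record

Let $\varphi=P_1/P_2\in\mathcal R$ have degree $m$. The polynomial $P_1(x)P_2(y)-P_1(y)P_2(x)$ is divisible by $x-y$. Hence
$$\frac{\varphi(x)-\varphi(y)}{x-y}=\sum_{0\le a,b<m}c_{ab}\,\frac{x^a}{P_2(x)}\,\frac{y^b}{P_2(y)}$$
for explicit coefficients $c_{ab}$. For $Z'=Z\pm vv^\top$, identity (1) gives
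$$\varphi(Z')-\varphi(Z)=\pm\sum_{a,b}c_{ab}\,\big[Z'^aP_2(Z')^{-1}v\big]\big[Z^bP_2(Z)^{-1}v\big]^\top .$$
We obtain the eigendecomposition of $Z'$ from (F1). Each vector in brackets then costs $\tilde O(n^2)$ operations. This proves part 1.

### B.2 The form of the exact projection

Let $Z=Q\operatorname{diag}(z)Q^\top$ with $z_1\ge\dots\ge z_n$. Let $y$ be the projection of $z$ onto $C_k$, and put $\nu=z-y$ and $d=\|\nu\|$. Let $h$ be the support function of $C_k$. Then $h(\nu)=\langle\nu,y\rangle$. By Moreau's decomposition, $\nu$ is the unique minimizer of $\frac12\|\cdot-z\|^2+h(\cdot)$.

Sorting $\nu$ leaves $h$ unchanged and does not increase the distance to $z$. Therefore $\nu_1\ge\dots\ge\nu_n$.

Call $k+1,\dots,n-k$ the *middle* indices. A sorted vector with at most $k$ nonzero entries vanishes on them. By the rearrangement inequality, $h$ thus depends only on the $k$ largest and the $k$ smallest entries of its argument. Put $\mu_+=\nu_k$ and $\mu_-=\nu_{n-k+1}$. Moving the middle entries of $\nu$ within $[\mu_-,\mu_+]$ does not change $h$. Consequently,
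$$\nu_i=c(z_i)\quad\text{for all middle }i,\qquad\text{where }c(x)=\min\{\mu_+,\max\{\mu_-,x\}\}.$$
Both $c(x)$ and $x-c(x)$ are $1$-Lipschitz.

### B.3 Averaging near the two kinks

The kinks $\mu_\pm$ need not be knots, so we remove them by averaging. For each kink that lies in a cell, choose such a cell and *mark* the hats of its two endpoints.

For a marked hat $b$ and a vector $v$, let $\bar v_b$ be the average of the middle entries $v_i$ with weights $b(z_i)$. Set $\bar v_b=0$ if all these weights vanish. Define
$$(Pv)_i=v_i+\sum_{b\text{ marked}}b(z_i)\,(\bar v_b-v_i)$$
for middle $i$, and $(Pv)_i=v_i$ otherwise. The matrix $P$ is symmetric and doubly stochastic. By Birkhoff's theorem,
$$Py\in C_k,\qquad h(P\nu)\le h(\nu),\qquad\|P\nu\|\le d .$$

Suppose $i$ is a middle index and $z_i$ lies in the support of a marked hat. That support contains a kink $\mu$, and $\nu_i=c(z_i)$ lies between $z_i$ and $\mu$. So the support contains $\nu_i$. By (10), its length is at most $\omega_i=\max\{2\xi,|\nu_i|/4\}$. Note that $\sum_i\omega_i^2\le d^2/16+4n\xi^2$. The Lipschitz property now gives
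$$\|Py-y\|\le\frac d4+2\xi\sqrt n$$
and
$$\langle\nu-P\nu,z\rangle=\sum_{b\text{ marked}}\ \sum_{i\text{ middle}}b(z_i)(\nu_i-\bar\nu_b)(z_i-\bar z_b)\le\frac{d^2}{16}+4n\xi^2 .$$

For $U\in\mathcal D_k$, the diagonal of $Q^\top UQ$ is a doubly stochastic image of $\operatorname{eig}(U)$, so it lies in $C_k$. Since $h(\nu)=\langle\nu,z\rangle-d^2$,
$$\big\langle Q\operatorname{diag}(P\nu)Q^\top,\,Z-U\big\rangle\ge\langle P\nu,z\rangle-h(\nu)\ge\tfrac{15}{16}d^2-4n\xi^2.\tag{11}$$

Set $X^\circ=Q\operatorname{diag}(Py)Q^\top\in\mathcal D_k$. There are two cases.

- If $d\ge8\xi\sqrt n$, set $N^\circ=\frac2dQ\operatorname{diag}(P\nu)Q^\top$. Then $\|Z-X^\circ\|\le3d/2$, and (11) gives $\langle N^\circ,Z-U\rangle\ge7d/4$.
- If $d<8\xi\sqrt n$, set $N^\circ=0$. Then $\|Z-X^\circ\|\le12\xi\sqrt n=\varepsilon/2$.

In both cases,
$$\|N^\circ\|\le2,\qquad\langle N^\circ,Z-U\rangle\ge\|Z-X^\circ\|-\varepsilon/2\quad\text{for all }U\in\mathcal D_k.\tag{12}$$

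### B.4 Forming the matrices

For middle $i$, we have $(Py)_i=\chi(z_i)$, where
$$\chi(x)=\Big(1-\sum_{b\text{ marked}}b(x)\Big)\big(x-c(x)\big)+\sum_{b\text{ marked}}b(x)\,\bar y_b .$$
The first factor vanishes on any cell with a kink in its interior. So $\chi$ is continuous, and it is a polynomial of degree at most two on each cell. It is therefore an explicit linear combination of $1$, $x$, $x^2$ and the functions $|x-\tau|$ and $(x-\tau)|x-\tau|$, with $\tau$ ranging over the knots. The coefficients are at most $\mathrm{poly}(n,T)$, because $|\chi|=O(\Lambda)$ and every cell has length at least $\xi/12$.

Replace $|x-\tau|$ by $\varphi_\tau(x)$, and form the corresponding combination of the stored matrices. Then add $\big((Py)_i-\chi(z_i)\big)q_iq_i^\top$ for the $2k$ indices outside the middle, where $q_i$ is the $i$-th column of $Q$. This takes $\tilde O(kn^2)$ operations. If the accuracy of the functions $\varphi_\tau$ is a small enough inverse polynomial, the result $\tilde X$ satisfies
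$$\|\tilde X-X^\circ\|\le\zeta:=\frac{\varepsilon}{2(3n^2+\Lambda+2)}.$$
If $N^\circ=0$, take $N=0$. Otherwise $2/d\le\mathrm{poly}(n,T)$, and the same construction with $c(x)$ in place of $x-c(x)$ gives $N$ with $\|N-N^\circ\|\le\zeta$.

It remains to make $\tilde X$ exactly feasible. Add a multiple of $I$ to it so that its trace equals that of $X^\circ$. This does not increase the error. Now $\tilde X=Q\operatorname{diag}(x+e)Q^\top$, where $x=Py$, $\sum_ie_i=0$ and $\|e\|\le\zeta$. Let $\bar x$ be the mean of the entries of $x$, and put
$$\kappa=\max_ix_i-\bar x,\qquad\beta=\frac{n\zeta}{\kappa+n\zeta},\qquad X=(1-\beta)\tilde X+\beta\bar xI .$$
The eigenvalues of $X$ are $(1-\beta)x+\beta(\bar x\mathbf 1+e')$, where $e'=\kappa e/(n\zeta)$.

The entries of $e'$ sum to zero and have absolute value at most $\kappa/n$. So any $m$ of them sum to at most $\kappa(n-m)/n$. The sum of the $m$ largest entries of $x-\bar x\mathbf 1$ is concave in $m$, and it equals $\kappa$ at $m=1$ and $0$ at $m=n$. It is therefore at least $\kappa(n-m)/(n-1)$. Hence $\bar x\mathbf 1+e'$ is majorized by $x$ and lies in $C_k$. By convexity, $X\in\mathcal D_k$.

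Finally, $\|x-\bar x\mathbf 1\|\le2n\kappa$, so $\|X-X^\circ\|\le2n\kappa\beta+\zeta\le3n^2\zeta$. Since $\|Z-U\|\le\Lambda+2$, replacing $(X^\circ,N^\circ)$ by $(X,N)$ in (12) loses at most $\varepsilon/2$. This gives (3). ∎

## Appendix C. Proof of Proposition 3

Let $O_1,O_2$ be orthogonal $m\times m$ matrices. Put $n=3m$ and
$$X_*=\frac1{3\sqrt m}\,[I,O_1,O_2]^\top[I,O_1,O_2].$$
Then $X_*\succeq0$ and $\|X_*\|=1$. All its blocks are known, except block $(2,3)$, which equals $O_1^\top O_2/(3\sqrt m)$, and its transpose.

Let $e(X)$ be the norm of $X-X_*$ restricted to the known blocks, and let $F(X)=e(X)+\|X\|^2/24$. This function is $\frac1{12}$-strongly convex. At any point of the domain, a subgradient of norm at most $2$ can be computed in $O(m^2)$ operations.

Fix a feasible $X$, and put $E=X-X_*$ and $e=e(X)$. Conjugation by $\operatorname{diag}(I,O_1,O_2)$ preserves the norm of each block, so in the analysis we may assume $O_1=O_2=I$. Let $u=[-I,I,0]^\top$ and $v=[-I,0,I]^\top$. Since $X_*u=X_*v=0$, both $\|u^\top Xu\|$ and $\|v^\top Xv\|$ are at most $2e$. By Cauchy–Schwarz,
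$$\|u^\top Xv\|^2=\big\langle X^{1/2}uu^\top X^{1/2},\,X^{1/2}vv^\top X^{1/2}\big\rangle\le\|u^\top Xu\|\,\|v^\top Xv\|\le4e^2 .$$
Now $u^\top Xv=E_{11}-E_{13}-E_{21}+E_{23}$. It follows that $\|E_{23}\|\le4e$ and $\|E\|\le6e$. Hence
$$F(X)-F(X_*)\ge e-\|E\|/12\ge e/2.$$
Thus $X_*$ is the minimizer. If $X$ has excess risk at most $\alpha/24$, then
$$\|3\sqrt m\,X_{23}-O_1^\top O_2\|\le\alpha\sqrt m=\alpha\|O_1^\top O_2\|.$$
So $T=O(1/\alpha)$ iterations suffice. ∎

## Appendix D. Rectangular Matrices

Let $\mathcal K\subset\mathbb R^{n_1\times n_2}$ be a ball of a unitarily invariant norm. Embed it isometrically by the dilation
$$\iota(Y)=\frac1{\sqrt2}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
Let $C$ be the convex hull of all permutations of the vectors $\operatorname{eig}(\iota(Y))$, $Y\in\mathcal K$, and let $\mathcal D$ be its spectral domain.

The orthogonal projection onto the space of dilations is $H\mapsto\frac12(H-\Sigma H\Sigma)$, where $\Sigma=\operatorname{diag}(I,-I)$. It maps $\mathcal D$ into $\iota(\mathcal K)$. Indeed, if $H$ has the spectrum of $\iota(Y)$, then so does $-\Sigma H\Sigma$. Their average is then the dilation of a matrix whose singular values are weakly majorized by those of $Y$, and such a matrix lies in $\mathcal K$. The general case follows by linearity.

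Run Algorithm 1 on $\mathcal D$ with $n=n_1+n_2$, rank parameter $2k$ and dilated gradients. After Step 4, project $X_t$ and $N_t$ onto the dilations. Then every $A_t$ is a dilation, and so is $V_t$, because $g_\theta$ is odd. For a dilation $U$, the projection leaves $\langle N_t,V_t-U\rangle$ unchanged. It does not increase $\|V_t-X_t\|$, $\|X_t\|$ or $\|N_t\|$. So (4) and (7) remain valid, and the proofs of Theorems 1 and 2 apply unchanged. ∎
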